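\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\TV}{TV}
\newcommand{\ravg}{\rho_n^{\mathrm{avg}}}
\newcommand{\redge}{\rho_n^{\mathrm{edge}}}

\begin{document}

\title{\textbf{Tree-based Subgroup Discovery Under Time-varying Confounding: Subgroups Can Be Easier to Find Than the Average Effect}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:} Finding subgroups with different treatment effects is usually thought to take more data than estimating the average effect. We determine how much it takes in longitudinal observational studies with time-varying confounding and dropout. Suppose that the effect is tree-structured, the covariate history has dimension $d$, and the nuisance functions have smoothness $s$. Up to logarithmic factors, the smallest discoverable difference between subgroups is $n^{-s(d+1)/\{d(2s+1)\}}$ if $s<d(d-3)/\{4(d-1)\}$, and is the classical rate for an average effect otherwise. In the first range, subgroups can be recovered at effect sizes polynomially smaller than the worst-case error of every estimator of the average effect. Their boundaries can then be located almost as precisely as in a randomized trial, and the exponent exceeds $s/(2s+1)$ for any number of time points. We also obtain matching upper and lower bounds when the effect changes gradually over a zone of any vanishing width.

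\section{Introduction}

Electronic health records are an attractive source for learning who is most affected by a sustained treatment. Yang et al.\ (2022b) used records from western Kenya to study weight gain on dolutegravir (DTG) among people living with HIV. Their Subgroup Discovery for Longitudinal Data (SDLD) algorithm grows an interaction tree (Su et al., 2009; Yang et al., 2022a) by comparing doubly robust effect estimates in candidate child nodes. They give an $L_2$ consistency theorem and use simulations to assess whether the correct subgroups are found. This leaves open how large a difference between subgroups must be before any method can find them.

The usual answer, which motivates their use of a large database, is that discovery is harder than estimation of the average effect. Power calculations for trials support this view (Brookes et al., 2004), and so does minimax theory for observational studies. With $d$ confounders and nuisance smoothness $s<d/4$, an average effect cannot be estimated faster than $n^{-4s/(4s+d)}$ (Robins et al., 2009). Rates for smooth conditional effects are slower still (Kennedy et al., 2024; Hou and Li, 2026; Liu and Neykov, 2026), and these slower rates govern estimation of their level sets (Bonvini et al., 2023). For longitudinal data the outlook seems poor, because $d$ grows with every visit.

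Those results do not determine the rate for the piecewise constant effects that trees are designed to find. Recent work on trees gives consistency results and risk bounds for particular algorithms (Huang et al., 2025; Xie et al., 2026), and limitations of greedy ones (Cattaneo et al., 2025). The idea closest to ours comes from regression discontinuity analysis (Hahn et al., 2001): a smooth bias nearly cancels when the two sides of a threshold are compared. Yu and Phillips (2018) used it to identify and estimate an unknown threshold under endogeneity. To our knowledge, it has not been determined what can be achieved when this cancellation is combined with adjustment for confounders.

In this paper, we find the minimax rate for discovering tree-structured subgroups, up to logarithmic factors, for every $s>0$, every $d\geq2$ and every number of time points. The rate appears to be new even for a single time point. When the history has high dimension, it is polynomially faster than the best possible rate for the average effect. It is also faster than the rate $n^{-s/(2s+1)}$ that cancellation alone provides. The upper bound rests on an estimator whose bias is small in H\"older norm, and not only in size. The lower bound imitates a jump in the effect by smooth confounding at many spatial scales simultaneously.

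\section{Data structure and target parameter}\label{sec:data}

We observe $n$ independent copies of $\bm O=(\bm L_0,A_0,C_0,\ldots,\bm L_K,A_K,C_K,Y)$. Here $\bm L_k$ are covariates, $A_k$ is a binary treatment, $C_k$ indicates dropout, and $|Y|\leq1$. Nothing is recorded after dropout. The history $\bm H_k=(\bm L_0,\ldots,\bm L_k)$ takes values in $[0,1]^{d_k}$, and $d=d_K\geq2$. We compare two regimes $\bm a_1$ and $\bm a_0$ that differ at time $K$, such as always and never treating. Define
\[
\tau(x)=\E[Y^{\bm a_1,\bm c=\bm 0}-Y^{\bm a_0,\bm c=\bm 0}\mid \bm L_0=x],\qquad \delta(w)=\E[\tau(\bm L_0)\mid \bm L_0\in w].
\]

For a given regime, let $R_k$ indicate that an individual has followed it and remained in the study through time $k$, with $R_{-1}=1$. The nuisance functions are the conditional densities $f_k$ of $\bm L_k$ given $\bm H_{k-1}$ and $R_{k-1}=1$, together with
\[
g_k=\Pr(R_k=1\mid \bm H_k,R_{k-1}=1),\qquad Q=\E[Y\mid \bm H_K,R_K=1].
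\]
The H\"older norm $\|f\|_s$ is the largest supremum norm of the derivatives of order at most $\lceil s\rceil-1$, plus the largest H\"older constant, with exponent $s-\lceil s\rceil+1$, of the derivatives of that order. We keep $\|\omega\|_{L_1}$ and $\|\omega\|_{L_2}$ for Lebesgue norms and write $|U|$ for the volume of a set.

Fix $s>0$, $B\geq3$ and $0<\eta\leq1/4$. For an effect difference $0<\Delta\leq1$ and a transition width $t\geq0$, the model $\mathcal P(\Delta,t)$ consists of the distributions, each paired with a step function $\tau^\circ$, that satisfy the following conditions for both regimes.
\begin{enumerate}
\item[A.1] \emph{Positivity.} $f_k\geq1/B$ and $g_k\geq1/B$ for all $k$.
\item[A.2] \emph{Smoothness.} Each of $f_k$, $g_k$ and $Q$ is within $B\Delta$, in supremum norm, of a function with H\"older norm at most $B$.
\item[A.3] \emph{Subgroups.} Each baseline axis has a possibly empty set of cutpoints, at least $\eta$ from each other and from $0$ and $1$. The function $\tau^\circ$ is constant on each box of the resulting grid and changes somewhere across every cutpoint. Its distinct values differ by at least $\Delta$.
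\item[A.4] \emph{Transitions.} $\tau(x)=\tau^\circ(x)$ unless some coordinate of $x$ is within $t$ of a cutpoint on its axis, and $|\tau-\tau^\circ|\leq B\Delta$ everywhere.
\end{enumerate}
The subgroups are the level sets of $\tau^\circ$. Every tree with separated cutpoints defines such a grid. Taking $t=0$ gives an exact tree, while $t>0$ allows gradual changes. Some tolerance is needed in A.2 because a jump in the effect forces a jump in the distribution of the data. Condition A.2 says that departures from smoothness are no larger in order than the heterogeneity being sought.

A procedure \emph{recovers the subgroups with precision $e$} if it returns the correct number of cutpoints on each axis, places each within $e$ of its true position, and groups the resulting boxes exactly as $\tau^\circ$ groups the true ones. Our objective is to find the smallest $\Delta$ for which this is possible with $e\to0$. The quantities $K,d,s,B,\eta$ are fixed, and constants in $\lesssim$ and $O(\cdot)$ may depend on them.

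\section{Boundary contrast algorithm}

\subsection{Splitting and merging}

An interaction tree compares average effects over two whole child nodes. We compare two slabs of width $r$, one on each side of a candidate cutpoint.

For $q\in\{2,5\}$, let $\varphi_q$ equal one on $[q,q+1]$, a polynomial of degree less than $s$ on $[-q-1,-q]$, and zero elsewhere. Choose the polynomial so that $\int u^i\varphi_q(u)\,du=0$ for all integers $0\leq i<s$. If $s\leq1$, it is the constant $-1$. Divide each baseline axis into $\lceil4/\eta\rceil$ equal intervals. A \emph{patch} for axis $j$ is a product $U$ of such intervals over the other axes; when $d_0=1$ there is one trivial patch, of volume one. For $c\in r\mathbb Z\cap[\eta/2,1-\eta/2]$, put
\begin{equation}\label{eq:omega}
\omega_{j,c,U,q}(x)=\frac1r\,\varphi_q\Big(\frac{x_j-c}{r}\Big)\frac{I(x_{-j}\in U)}{|U|}.
\end{equation}
Section \ref{sec:est} constructs an estimator $\widehat T(\omega)$ of the contrast $\int\omega\tau$.

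\medskip
\noindent\textbf{Algorithm 1} (boundary contrast algorithm).
\begin{enumerate}
\item Flag $c$ on axis $j$ if $\max_U|\widehat T(\omega_{j,c,U,2})|>\Delta/2$.
\item On each axis, cluster flagged values that are within $\eta/2$ of each other. Take the smallest value of each cluster as a cutpoint.
\item For two adjacent boxes with a common face in $\{x_j=c\}$, choose a patch $U$ in that face at distance at least $\eta/8$ from its edges. Estimate the difference between their effects by $\widehat T(\omega_{j,c,U,5})$.
\item Give the box at the origin the value zero. Give each other box the sum of the estimated differences along a shortest path to it. Merge boxes whose values differ by less than $\Delta/2$.
\end{enumerate}
If a step cannot be carried out, return a single subgroup. The algorithm never estimates the level of the effect.

\subsection{Estimation of the contrasts}\label{sec:est}

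\subsubsection{Identifiability}

We assume consistency and sequential exchangeability, so that the g-formula applies (Robins, 1986). For a given regime, define
\[
p_k=f_k\prod_{i<k}f_ig_i,\qquad u_k=p_kg_k,\qquad y=u_KQ,
\]
and collect them in $v=(y,p_1,\ldots,p_K,u_0,\ldots,u_K)$. Each component is the density of a signed measure $\E[W I(\bm H_k\in\cdot)]$, where $W$ is $R_KY$, $R_{k-1}$ or $R_k$. Write $z=(x,l)\in[0,1]^d$, with $l$ the post-baseline covariates, and regard every component as a function of $z$. Then
\begin{equation}\label{eq:g}
\E[Y^{\bm a,\bm c=\bm0}\mid\bm L_0=x]=\int F\{v(x,l)\}\,dl,\qquad F(v)=\frac{y\prod_{k=1}^Kp_k}{\prod_{k=0}^Ku_k}.
\end{equation}
By A.1 and A.2, there are known constants $c_*,C_*>0$ with $u_k\geq2c_*$ and $\|v\|_\infty\leq C_*/2$.

\subsubsection{Estimation}

We expand $F$ to third order, in the tradition of estimators of integral functionals (Kerkyacharian and Picard, 1996) and higher-order influence functions (Robins et al., 2008). As in Newey and Robins (2018), different factors are undersmoothed and estimated from different folds.

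Let $\kappa$ be the reproducing kernel of the polynomials of degree less than $s$ in $L_2([0,1]^{d_k})$. For $0<h\leq1$, define
\[
(S_hf)(z)=\int_{[0,1]^{d_k}} f\{(1-h)z+hu\}\,\kappa(z,u)\,du=\int S_h(z,z')f(z')\,dz'.
\]
Given $n^{-2/d}\leq h\leq n^{-1/d}$, we use three bandwidths,
\[
h_1=h,\qquad h_2=(h_1h_3)^{1/2},\qquad h_3=(n^{-1}\log^4n)^{1/d}.
\]
Let $v^{(i)}=S_{h_i}v$ componentwise, and set $e_0=v-v^{(3)}$, $e_1=v^{(1)}-v^{(3)}$ and $e_2=v^{(2)}-v^{(3)}$. With $F$ and its derivatives evaluated at $v^{(3)}$, put
\begin{equation}\label{eq:Phi}
\Phi=F+F'[e_0]+F''[e_1,e_0]-\tfrac12F''[e_1,e_1]+\tfrac12F'''[e_2,e_2,e_0]-\tfrac13F'''[e_2,e_2,e_2].
\end{equation}
Multiplied out, $\Phi$ is a fixed linear combination of monomials. Each has at most one unsmoothed factor. We estimate the factors of a monomial from disjoint folds of size $m$, as follows.
\begin{enumerate}
\item For a component of $v^{(i)}$, use the fold average of $WS_{h_i}(z,\bm H_k)$. If $i=3$, clip the result to $[-C_*,C_*]$, or to $[c_*,C_*]$ for the components $u_k$.
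\item For a reciprocal $1/u_k^{(3)}$, take clipped estimates $\widehat u_{[1]},\ldots,\widehat u_{[N]}$ of $u_k^{(3)}$ from $N=\lceil(2C_*/c_*)\log n\rceil$ folds, and use the truncated geometric series
\[
C_*^{-1}\sum_{j=0}^N\prod_{i=1}^j(1-\widehat u_{[i]}/C_*).
\]
\item For an unsmoothed component $v_i$, replace the measure $v_i(z)\,dz$ by the fold average of $W$ times a point mass at $\bm H_k$, with Lebesgue measure in the remaining coordinates.
\end{enumerate}
Substitute these into $\int\omega(x)\Phi(z)\,dz$, and let $T(\omega)$ be the difference between the results for the two regimes. This uses $O(\log n)$ folds. Finally, compute $T(\omega)$ on each of $\lceil24\log n\rceil$ disjoint parts of the sample, and let $\widehat T(\omega)$ be the median. The folds can be taken to have size $m\asymp n/\log^2n$.

\subsection{Minimax optimality}

Let $\ravg=\max\{n^{-1/2},n^{-4s/(4s+d)}\}$. For $s<d/4$, define
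\[
t^*=n^{-\frac{d-2s}{d(2s+1)}},\qquad \redge(t)=\left\{\frac{\max(t,t^*)^{d-1}}{n^2}\right\}^{\frac{s}{2s+d}},
\]
and set $\redge(t)=\infty$ for $s\geq d/4$. The rate for subgroup discovery is
\[
\rho_n(t)=\min\{\ravg,\redge(t)\}.
\]
The following theorem is proved in Appendices \ref{app:bv}--\ref{app:lower}.

\begin{theorem}\label{thm:main}
Let $\Delta=\Delta_n\to0$, $t=t_n\to0$, and $\Lambda=(\log n)^{2+16s/d}$.
\begin{enumerate}
\item[(a)] If $\Delta/\rho_n(t)\to0$, subgroups cannot be detected. For every test in $\mathcal P(\Delta,t)$ of no cutpoints against a single cutpoint at $x_1=1/2$, the two worst-case error probabilities sum to at least $1-o(1)$.
\item[(b)] If $\Delta\geq\Lambda^2\rho_n(t)$, then Algorithm 1, with $h$ and $r$ chosen as in Appendix \ref{app:upper}, recovers the subgroups with precision $o(1)$ and estimates all differences between their effects with error $o(\Delta)$. This holds with probability $1-O(n^{-2})$, uniformly over $\mathcal P(\Delta,t)$.
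\item[(c)] If $\Delta\geq\Lambda^2\redge(t)$, the precision in (b) is $4\max\{t,\Lambda^4/(n\Delta^2)\}$. No procedure attains precision $o(\max\{t,1/(n\Delta^2)\})$ with probability tending uniformly to one, even in a randomized trial without dropout.
\end{enumerate}
\end{theorem}

For exact trees, with $s_d=d(d-3)/\{4(d-1)\}$, the rate has three regimes:
\begin{equation}\label{eq:three}
\rho_n(0)=\begin{cases}
n^{-\frac{s}{2s+1}\cdot\frac{d+1}{d}},& s<s_d,\\[2pt]
n^{-\frac{4s}{4s+d}},& s_d\leq s<d/4,\\[2pt]
n^{-1/2},& s\geq d/4.
\end{cases}
\end{equation}
The next theorem supplies the benchmark and shows what A.2 contributes. Part (a) is the lower bound of Robins et al.\ (2009), carried over to our model.

\begin{theorem}\label{thm:avg}
\begin{enumerate}
\item[(a)] There is $c>0$ such that, for all large $n$, all $\Delta$ and $t$, every subgroup $w$ of positive volume, and every estimator $\widehat\delta$,
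\[
\sup_{\mathcal P(\Delta,t)}\Pr\{|\widehat\delta-\delta(w)|\geq c\ravg\}\geq1/4.
\]
\item[(b)] If A.2 is weakened so that $Q$ need only be smooth separately on each side of $x_1=1/2$, the conclusion of Theorem \ref{thm:main}(a) holds whenever $\Delta/\ravg\to0$.
\end{enumerate}
\end{theorem}

Thus discovery is polynomially easier than estimation of the average effect when $s<s_d$. An exact discontinuity is not required. For $s<s_d$ we have $\rho_n(t)=o(\ravg)$ precisely when
\begin{equation}\label{eq:tmax}
t=o\big(n^{-2d/\{(d-1)(4s+d)\}}\big),
\end{equation}
a restriction that weakens as $d$ grows.

To see where the rate comes from, note that the leading bias of \eqref{eq:Phi} is a product of two approximation errors, each of size $h^s$. Wide slabs incur the whole bias $h^{2s}$. Thin slabs respond only to its variation, and by the product rule its H\"older norm is of order $h^s$. Apart from logarithms, a contrast therefore has error
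\[
(n^2rh^d)^{-1/2}+h^s\min(h,r)^s.
\]
Minimizing with $r$ of constant order gives $\ravg$. Minimizing with $t\leq r\leq h$ gives $\redge(t)$ whenever that is the smaller rate.

\section{Implications for discovering subgroups with differential weight gain on DTG}

Yang et al.\ (2022b) adjusted for weight, height and two blood pressure measurements at each of four time points. They also used age and time on therapy at baseline. Counting only these continuous covariates gives $d=4(K+1)+2$. Table \ref{tab:exp} shows the resulting exponents as follow-up lengthens.

\begin{table}[htbp]
\centering
\begin{tabular}{cccccc}
\toprule
&&\multicolumn{2}{c}{$s=1$}&\multicolumn{2}{c}{$s=2$}\\
\cmidrule(lr){3-4}\cmidrule(lr){5-6}
$K$&$d$&Average effect&Discovery&Average effect&Discovery\\
\midrule
0&6&0.400&0.400&0.500&0.500\\
1&10&0.286&0.367&0.444&0.444\\
2&14&0.222&0.357&0.364&0.429\\
3&18&0.182&0.352&0.308&0.422\\
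\bottomrule
\end{tabular}
\caption{\label{tab:exp}Exponents of $1/n$ in $\ravg$ and $\rho_n(0)$. Larger values mean faster rates.}
\end{table}

With $s=1$ and $K=3$, estimating the average effect to within $\Delta$ takes at least of order $\Delta^{-5.5}$ individuals in the worst case. Recovering subgroups whose effects differ by $\Delta$ takes about $\Delta^{-2.84}$. By \eqref{eq:tmax}, an advantage remains for transition widths up to about $n^{-0.096}$.

These figures compare exponents and are not sample size recommendations. They concern splits on continuous covariates, such as the reported split on age. A binary covariate such as gender has no boundary across which the bias can cancel.

\section{Discussion}

We determined the minimax rate for discovering tree-structured subgroups under time-varying confounding and dropout. The exponent for the average effect tends to zero as the history grows, but the exponent for discovering an exact tree stays above $s/(2s+1)$. In the first regime of \eqref{eq:three} the transition is abrupt. Below the threshold, one cannot tell whether subgroups exist. A logarithmic factor above it, their boundaries can be located with the precision of a randomized trial, up to logarithms. At such effect sizes, the uncertainty about each subgroup's effect can far exceed a difference that is known accurately. Overlap between subgroup-specific confidence intervals then says little about heterogeneity.

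The results have limits. The bounds differ by logarithmic factors, and all nuisance functions share one smoothness index. The algorithm uses $s$, $B$, $\eta$, $t$ and $\Delta$, and its constants depend on $K$ and $d$. Its many folds serve the proof and would be wasteful in practice. We make no claim about the rate of the SDLD algorithm itself. It would be useful to study boundary contrasts as a splitting criterion within that algorithm, and to choose the slab width from the data.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Bonvini, M., Kennedy, E. H., and Keele, L. J. (2023). Minimax optimal subgroup identification. arXiv:2306.17464.

Brookes, S. T., Whitely, E., Egger, M., Davey Smith, G., Mulheran, P. A., and Peters, T. J. (2004). Subgroup analyses in randomized trials: risks of subgroup-specific analyses; power and sample size for the interaction test. \emph{Journal of Clinical Epidemiology} 57, 229--236.

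Cattaneo, M. D., Klusowski, J. M., and Yu, R. (2025). Accuracy limits of causal trees for individualized treatment effects. arXiv:2509.11381.

Hahn, J., Todd, P., and van der Klaauw, W. (2001). Identification and estimation of treatment effects with a regression-discontinuity design. \emph{Econometrica} 69, 201--209.

H\"ormander, L. (1976). The boundary problems of physical geodesy. \emph{Archive for Rational Mechanics and Analysis} 62, 1--52.

Hou, Y. and Li, Z. (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.

Huang, M., Tang, T. M., and Kenney, A. M. (2025). Distilling heterogeneous treatment effects: stable subgroup estimation in causal inference. arXiv:2502.07275.

Kennedy, E. H., Balakrishnan, S., Robins, J. M., and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. \emph{Annals of Statistics} 52, 793--816.

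Kerkyacharian, G. and Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. \emph{Annals of Statistics} 24, 485--507.

Liu, S. and Neykov, M. (2026). Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Robins, J. (1986). A new approach to causal inference in mortality studies with a sustained exposure period. \emph{Mathematical Modelling} 7, 1393--1512.

Robins, J., Li, L., Tchetgen, E., and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In \emph{Probability and Statistics: Essays in Honor of David A. Freedman}, 335--421.

Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electronic Journal of Statistics} 3, 1305--1321.

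Su, X., Tsai, C.-L., Wang, H., Nickerson, D. M., and Li, B. (2009). Subgroup analysis via recursive partitioning. \emph{Journal of Machine Learning Research} 10, 141--158.

Xie, Z., Giorgio, J., and Wang, J. (2026). Efficient subgroup analysis via optimal trees with global parameter fusion. arXiv:2602.04077.

Yang, J., Dahabreh, I. J., and Steingrimsson, J. A. (2022a). Causal interaction trees: finding subgroups with heterogeneous treatment effects in observational data. \emph{Biometrics} 78, 624--635.

Yang, J., Mwangi, A. W., Kantor, R., Dahabreh, I. J., Nyambura, M., Delong, A., Hogan, J. W., and Steingrimsson, J. A. (2022b). Tree-based subgroup discovery in electronic health records: heterogeneity of treatment effects for DTG-containing therapies. arXiv:2208.14329.

Yu, P. and Phillips, P. C. B. (2018). Threshold regression with endogeneity. \emph{Journal of Econometrics} 203, 50--68.
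\par\endgroup

\appendix

\section{Bias and variance of the contrast estimator}\label{app:bv}

Throughout the appendices $n$ is large, and bounds are uniform over the model. We use two standard facts about H\"older norms on a cube (H\"ormander, 1976, Appendix A). First,
\begin{equation}\label{eq:product}
\|fg\|_s\lesssim\|f\|_\infty\|g\|_s+\|f\|_s\|g\|_\infty.
\end{equation}
Second, if $\|f\|_s\lesssim1$ and $G$ is a fixed function that is infinitely differentiable near a fixed compact convex set containing the range of $f$, then $\|G\circ f\|_s\lesssim1$.

A change of variables gives $|S_h(z,z')|\lesssim h^{-d_k}I(|z-z'|_\infty\leq h)$. Also,
\begin{equation}\label{eq:S}
\|S_hf\|_\infty\lesssim\|f\|_\infty,\qquad\|S_hf\|_s\lesssim\|f\|_s,\qquad\|S_hf-f\|_\infty\lesssim h^s\|f\|_s.
\end{equation}
The first two bounds hold for the integrand defining $S_hf$, for each $u$. The third follows from Taylor's theorem, because $S_h$ reproduces polynomials of degree less than $s$.

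\begin{lemma}\label{lem:bv}
Assume A.1 and A.2 with $\Delta\to0$. Let $n^{-2/d}\leq h\leq n^{-1/d}$ and $\varepsilon=h^s(\log n)^{8s/d}$. There is a function $b$ on $[0,1]^{d_0}$ with $\|b\|_\infty\lesssim\varepsilon^2$ and $\|b\|_s\lesssim\varepsilon$ such that, for every bounded $\omega$,
\begin{align}
\Big|\E T(\omega)-\int\omega(\tau-b)\Big|&\lesssim\|\omega\|_{L_1}\{\Delta(h_3^s+\Delta)+n^{-2}\},\label{eq:bias}\\
\Var T(\omega)&\lesssim\|\omega\|_{L_2}^2\,\frac{\log^4n}{n^2h^d}.\label{eq:var}
\end{align}
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:bv}:} It suffices to treat one regime and then subtract. Define $v^\circ$ by the same products as $v$, using the smooth approximants in A.2. Then $\|v^\circ\|_s\lesssim1$ and $\|v-v^\circ\|_\infty\lesssim\Delta$. By \eqref{eq:S}, $\|v-v^{(i)}\|_\infty\lesssim h_i^s+\Delta\to0$. Hence $v$, $v^\circ$ and their smoothed versions take values in the compact convex set where all components are bounded by $C_*$ and all $u_k\geq c_*$. The function $F$ is smooth near this set.

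\emph{Mean.} An estimate at bandwidth $h_3$ averages $m$ terms whose size and variance are $O(h_3^{-d})$, and $mh_3^d\gtrsim\log^2n$. By Bernstein's inequality, at each $z$ it is clipped with probability at most $2\exp(-c\log^2n)$. Clipping therefore changes its mean by $O(n^{-3})$. If $\widetilde u\in[c_*,C_*]$ is the mean of a clipped estimate of $u_k^{(3)}$, then the geometric series has mean
\[
\{1-(1-\widetilde u/C_*)^{N+1}\}/\widetilde u=1/u_k^{(3)}+O(n^{-2}).
\]
The other factors are unbiased, and the factors of each monomial are independent. So the estimator has mean $\int\omega\Phi+O(n^{-2}\|\omega\|_{L_1})$.

\emph{Remainder.} Expand $F(v)$ about $v^{(3)}$ to third order. The identities
\[
\tfrac12a^2-(ab-\tfrac12b^2)=\tfrac12(a-b)^2,\qquad \tfrac16a^3-(\tfrac12ab^2-\tfrac13b^3)=\tfrac16(a-b)^2(a+2b)
\]
hold for symmetric multilinear forms, and give
\begin{align}
\mathcal R(v):=F(v)-\Phi={}&\tfrac12F''[v-v^{(1)},v-v^{(1)}]+\tfrac16F'''[v-v^{(2)},v-v^{(2)},e_0+2e_2]\notag\\
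&+\tfrac16\int_0^1(1-\lambda)^3F''''(v^{(3)}+\lambda e_0)[e_0,e_0,e_0,e_0]\,d\lambda.\label{eq:rem}
\end{align}
Each term has at least two bracketed arguments, each of size $O(h_3^s+\Delta)$. Replacing $v$ by $v^\circ$ throughout changes each argument and each coefficient by $O(\Delta)$. Thus
\[
\|\mathcal R(v)-\mathcal R(v^\circ)\|_\infty\lesssim\Delta(h_3^s+\Delta).
\]
In $\mathcal R(v^\circ)$, all coefficients and arguments have H\"older norm $O(1)$. The arguments have supremum norms of order $(h^s,h^s)$ in the first term, $(h_2^s,h_2^s,h_3^s)$ in the second, and $h_3^s$ in the third. By \eqref{eq:product}, the H\"older norm of a term loses at most one of these factors. Since $h_2^2=hh_3$ and $h_3^{2s}\leq\varepsilon$,
\[
\|\mathcal R(v^\circ)\|_\infty\lesssim h^{2s}+h^sh_3^{2s}+h_3^{4s}\lesssim\varepsilon^2,\qquad \|\mathcal R(v^\circ)\|_s\lesssim h^s+h_3^{2s}\lesssim\varepsilon.
\]
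Let $b(x)$ be the difference between the two regimes of $\int\mathcal R(v^\circ)(x,l)\,dl$. It satisfies the same two bounds, and \eqref{eq:g} gives \eqref{eq:bias}.

\emph{Variance.} There are boundedly many monomials, so consider one. By \eqref{eq:Phi}, its estimate has the form
\[
T_0=\int\omega(x)G(z)Z(z)\,\nu(dz),
\]
with $G$, $Z$ and $\nu$ independent. Here $G$ collects all factors at bandwidth $h_3$, including reciprocals. The factor $Z$ is one, a single estimate at bandwidth $h_1$, or a product of at most two estimates at bandwidth $h_2$. The measure $\nu$ is either Lebesgue measure or the estimate of one further factor. Each geometric series is bounded by $1/c_*$ and is $O(1)$-Lipschitz in each clipped input. Consequently $G$ is bounded and $O(1)$-Lipschitz in each input.

Let $\nu_1$ be the signed measure that one observation contributes to a fold average, at any bandwidth or without smoothing. Its total variation is $O(1)$, and $\E|\nu_1|$ has a bounded density. By the Cauchy--Schwarz inequality, for any fixed function $\phi$,
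\begin{equation}\label{eq:CS}
\E\Big(\int|\phi|\,d|\nu_1|\Big)^2\lesssim\int\phi^2.
\end{equation}
An estimate at bandwidth $h_i$ has pointwise second moment $O\{1+(mh_i^d)^{-1}\}$. We have $mh^d\leq1$ and $(mh_2^d)^2=mh^d\cdot mh_3^d\geq mh^d$. Thus $\E Z(z)^2\lesssim(mh^d)^{-1}$ in every case, and \eqref{eq:CS} yields
\[
\E\Var(T_0\mid G,Z)\lesssim\frac1m\int\omega^2\,\E Z^2\lesssim\frac{\|\omega\|_{L_2}^2}{m^2h^d}.
\]
In $\E(T_0\mid G,Z)$, the measure $\nu$ is replaced by a bounded density. Apply the same argument at most twice more, each time with one factor of $Z$ in the role of $\nu$. What remains is $\int\omega G\phi$ for a bounded deterministic $\phi$.

This last quantity depends on $O(m\log n)$ observations. Replacing one by an independent copy changes it by at most a constant times $m^{-1}\int|\omega|\,d(|\nu_1|+|\nu_1'|)$. By the Efron--Stein inequality and \eqref{eq:CS}, its variance is $O(\|\omega\|_{L_2}^2m^{-1}\log n)$. Adding these contributions by the law of total variance, and using $m\asymp n/\log^2n$ and $nh^d\leq1$, gives \eqref{eq:var}. \qed

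\section{Recovery by the boundary contrast algorithm}\label{app:upper}

For $s<d/4$, write $\bar t=\max(t,t^*)$ and $\bar h=(n^2\bar t^{\,2s+1})^{-1/(2s+d)}$. Direct calculation gives
\begin{equation}\label{eq:balance}
n^{-2/d}\leq\bar h\leq n^{-1/d},\qquad\redge(t)=(\bar h\bar t)^s=(n^2\bar t\,\bar h^d)^{-1/2}\geq(nt^*)^{-1/2}.
\end{equation}
If $t\leq t^*$, then $\bar h=n^{-1/d}$ and the last inequality is an equality. We tune the algorithm as follows:
\[
(h,r)=\begin{cases}
\big(\bar h,\ \max\{t,\Lambda^4/(n\Delta^2)\}\big)&\text{if }\Delta\geq\Lambda^2\redge(t),\\[2pt]
\big(\min\{n^{-2/(4s+d)},n^{-1/d}\},\ \max\{t,1/\Lambda\}\big)&\text{otherwise.}
\end{cases}
\]
In the first case, \eqref{eq:balance} implies $r\leq\bar t$. In both cases $r\geq\max(t,1/n)$ and $r\to0$, so we may assume $r\leq\eta/32$.

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:main}(b) and the upper bound in (c):} The weights \eqref{eq:omega} satisfy $\|\omega\|_{L_1}\lesssim1$ and $\|\omega\|_{L_2}^2\lesssim1/r$. By Taylor's theorem in $x_j$ and the vanishing moments of $\varphi_q$,
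\[
\Big|\int\omega b\Big|\lesssim\min\{\|b\|_\infty,r^s\|b\|_s\}.
\]
Each copy of $T(\omega)$ is within two standard deviations of its mean with probability at least $3/4$. By Hoeffding's inequality, the median is within that distance with probability at least $1-n^{-3}$. There are $O(1/r)=O(n)$ weights. Lemma \ref{lem:bv} therefore shows that, with probability $1-O(n^{-2})$, all of them satisfy
\begin{equation}\label{eq:uniform}
\Big|\widehat T(\omega)-\int\omega\tau\Big|\lesssim\Lambda(n^2rh^d)^{-1/2}+\Lambda h^s\min(h,r)^s+o(\Delta).
\end{equation}
We work on this event.

\emph{The error is $o(\Delta)$.} Under the first tuning, the second term of \eqref{eq:uniform} is at most $\Lambda\redge(t)\leq\Delta/\Lambda$. If $t\geq t^*$, then $r=\bar t$ and the first term equals $\Lambda\redge(t)$. If $t<t^*$, the first term equals $\Lambda(nr)^{-1/2}\leq\Delta/\Lambda$. Under the second tuning, $\Delta\geq\Lambda^2\ravg$ and $h^{2s}\leq(n^2h^d)^{-1/2}=\ravg$. Both terms are then at most $\Lambda^{3/2}\ravg\leq\Delta/\Lambda^{1/2}$.

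Call a weight for axis $j$ \emph{clean} if both of its slabs are at distance at least $r$ from every cutpoint on that axis. Since $r\geq t$, on the support of a clean weight $\tau$ differs from $\tau^\circ$, up to a null set, only where another coordinate is within $t$ of a cutpoint. This is a fraction $O(t)$ of the patch. By A.4, every clean weight satisfies
\begin{equation}\label{eq:clean}
\widehat T(\omega)=\int\omega\tau^\circ+o(\Delta).
\end{equation}

\emph{Cutpoints.} Suppose $c$ is more than $4r$ from every cutpoint on axis $j$. Then each $\omega_{j,c,U,2}$ is clean, and $\tau^\circ$ does not depend on $x_j\in[c-3r,c+3r]$. The integral in \eqref{eq:clean} vanishes, so $c$ is not flagged.

Now let $c^\circ$ be a cutpoint. By A.3, two adjacent boxes across it have values differing by at least $\Delta$. Their common face has sides of length at least $\eta$, so it contains a patch $U$. Take a grid value $c$ within $r$ of $c^\circ$. The weight $\omega_{j,c,U,2}$ is clean and has one slab in each box. Its integral against $\tau^\circ$ is the difference between the two values, so $c$ is flagged.

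Flagged values near the same cutpoint are within $8r\leq\eta/4$ of each other. Those near different cutpoints are at least $\eta-8r>\eta/2$ apart. Step 2 thus returns exactly one estimate of each cutpoint, with error at most $4r$.

\emph{Merging.} The estimated boxes have sides of length at least $3\eta/4$. Removing $\eta/8$ from each end leaves length at least $\eta/2$, so the patch required in Step 3 exists. It lies in the corresponding true face, because $4r\leq\eta/8$. The slabs of $\omega_{j,c,U,5}$ lie on opposite sides of the true cutpoint, at distances between $r$ and $10r$ from it. This weight is clean, and by \eqref{eq:clean} the difference between the two boxes is estimated with error $o(\Delta)$.

The paths in Step 4 have bounded length, so all pairwise differences have error $o(\Delta)$. The true differences are zero or at least $\Delta$ in absolute value. Hence the merging is exact, and the precision is $4r$. \qed

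\section{Lower bounds}\label{app:lower}

Let $\bm H_K$ be uniform on $[0,1]^d$, let $A_0,\ldots,A_{K-1}$ be fair coins independent of all other variables, and suppose there is no dropout. Put $D=1$ if $A_K$ agrees with $\bm a_1$, and $D=-1$ otherwise. For functions $\xi$, $\mu$ and $\theta$, let $P(\xi,\mu,\theta)$ be the distribution under which $Y\in\{-1,1\}$ and
\begin{equation}\label{eq:law}
p(D,Y\mid\bm H_K=z)=\tfrac14\{1+D\xi(z)\}\,[1+Y\{\mu(z)+D\theta(z)\}].
\end{equation}
Then $f_k=1$, $g_k=1/2$ for $k<K$, $g_K=(1\pm\xi)/2$ and $Q=\mu\pm\theta$. If $\theta$ depends only on $x$, then $\tau=2\theta$. When the probabilities in \eqref{eq:law} are at least $1/8$, bounding the Kullback--Leibler divergence by the $\chi^2$ divergence gives
\begin{equation}\label{eq:KL}
\mathrm{KL}\{P(\xi,\mu,\theta)^n,P(\xi,\mu,\theta')^n\}\lesssim n\|\theta-\theta'\|_{L_2}^2.
\end{equation}

Robins et al.\ (2009) hide an effect by giving $\xi$ and $\mu$ random bumps with the same signs, at a single scale. For a jump we superpose many scales. These interact through $\xi$, and the perturbation \eqref{eq:mu} below is chosen to cancel that interaction exactly.

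\subsection{Replacing an effect by confounding}

Fix an infinitely differentiable function $\psi$ supported in $(-1,1)^d$ with $\sum_{k\in\mathbb Z^d}\psi(z-k)^2=1$. For $j=0,\ldots,J$, take a scale $\ell_j$, an amplitude $\alpha_j>0$ and a function $\theta_j$. Let the $\sigma_{j,k}$ be independent uniform signs. For each index $\iota=(j,e)$ with $e\in\{0,1\}^d$, define
\[
\lambda_\iota(z)=\sum_{k\in e+2\mathbb Z^d}\sigma_{j,k}\,\psi(z/\ell_j-k).
\]
The summands are supported in disjoint open cubes of side $2\ell_j$, which cover almost every point. Thus $\lambda_\iota^2$ is deterministic, and $\sum_e\lambda_{(j,e)}^2=1$. Put
\begin{gather}
\xi=\sum_\iota\alpha_j\lambda_\iota,\qquad\xi_{-\iota}=\xi-\alpha_j\lambda_\iota,\qquad\theta_\iota=\theta_j\lambda_\iota^2,\notag\\
\mu_\iota=\theta_j\Big\{\xi_{-\iota}\lambda_\iota^2+(1-\xi_{-\iota}^2)\frac{\lambda_\iota}{\alpha_j}\Big\}.\label{eq:mu}
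\end{gather}
Finally, let $\mu=\sum_\iota\mu_\iota$ and $\theta=\sum_j\theta_j=\sum_\iota\theta_\iota$.

\begin{lemma}\label{lem:swap}
Suppose that $\sum_j|\theta_j|\leq\Delta$ and $\sum_j\alpha_j\leq2^{-d}/12$. Suppose also that $\beta_j:=\Delta/\alpha_j\leq\alpha_j$ and $n\ell_j^d\leq C_0$ for every $j$. Then, with expectations taken over the signs,
\[
\TV\{\E P(\xi,0,\theta)^n,\ \E P(\xi,\mu,0)^n\}\leq Cn\Delta\sum_{j=0}^J\big(\ell_j^d\,|\{\theta_j\neq0\}|\big)^{1/2},
\]
where $C$ depends only on $d$ and $C_0$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:swap}:} Pass from $(\xi,0,\theta)$ to $(\xi,\mu,0)$ one index at a time. At step $\iota$, subtract $\theta_\iota$ from the third argument and add $\mu_\iota$ to the second. We have $|\xi|\leq1/12$, $|\mu_\iota|\leq2\beta_j$ and $\Delta\leq\alpha_0^2$. Hence all probabilities \eqref{eq:law} are at least $1/8$ at every step. By the triangle inequality it suffices to bound one step $\iota=(j,e)$.

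Condition on the $n$ covariate histories and on all signs other than those in $\lambda_\iota$. These variables have the same law before and after the step. Given them, the responses $(D,Y)$ in different cubes of $\lambda_\iota$ are independent, because the law at $z$ depends on the remaining signs only through $\lambda_\iota(z)$.

Fix a cube, with sign $\sigma$. Let $p_\sigma$ and $p'_\sigma$ be the probabilities \eqref{eq:law} at a point of this cube, before and after the step. Then
\begin{equation}\label{eq:diff}
p'_\sigma-p_\sigma=\tfrac14Y\{(\mu_\iota-\xi\theta_\iota)+D(\xi\mu_\iota-\theta_\iota)\}.
\end{equation}
Averaging \eqref{eq:mu} over $\sigma$ gives
\[
\E_\sigma\mu_\iota=\xi_{-\iota}\theta_\iota=\E_\sigma(\xi\theta_\iota),\qquad\E_\sigma(\xi\mu_\iota)=\theta_j\{\xi_{-\iota}^2+(1-\xi_{-\iota}^2)\}\lambda_\iota^2=\theta_\iota.
\]
So \eqref{eq:diff} has mean zero, and we can write $p_\sigma=\bar p+\sigma u$ and $p'_\sigma=\bar p+\sigma(u+u')$. By \eqref{eq:diff}, $|u'|\lesssim\beta_jI(\theta_j\neq0)$. Flipping $\sigma$ changes $\xi$ by at most $2\alpha_j$. It changes each $\mu_{\iota'}$ with $\iota'=(j',e')\neq\iota$ by $O(\alpha_j\beta_{j'})$. Since $\sum_{j'}\beta_{j'}\leq1$, we obtain $|u|\lesssim\alpha_j$. All of $\bar p$, $|u|$ and $|u'|$ are at most one.

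Suppose the cube contains $M$ observations. The two probabilities of any given vector of responses are
\[
\E_\sigma\prod_{i=1}^M(\bar p_i+\sigma u_i)\qquad\text{and}\qquad\E_\sigma\prod_{i=1}^M(\bar p_i+\sigma u_i+\sigma u_i').
\]
Expand their difference. Terms with no factor $u'$ cancel, and terms linear in $\sigma$ vanish. Each of the at most $3^M$ other terms contains a factor $u'$ and a second factor $u$ or $u'$, so it is $O(\alpha_j\beta_j)=O(\Delta)$. The difference is zero outside the event $\mathcal E$ that $M\geq2$ and some observation in the cube has $\theta_j\neq0$. There are $4^M$ response vectors, each with probability at least $8^{-M}$. The $\chi^2$ divergence for the cube, and hence its Kullback--Leibler divergence, is therefore $O\{288^M\Delta^2I(\mathcal E)\}$.

Let $V$ be the intersection of the cube with $[0,1]^d$. A union bound over ordered pairs of observations gives
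\[
\E\{288^MI(\mathcal E)\}\leq288^2n^2\,|V\cap\{\theta_j\neq0\}|\,|V|\,(1+287|V|)^n\lesssim n^2\ell_j^d\,|V\cap\{\theta_j\neq0\}|,
\]
because $n|V|\leq2^dC_0$. Summing over cubes, the expected conditional divergence is $O(n^2\Delta^2\ell_j^d|\{\theta_j\neq0\}|)$. By the chain rule and data processing, this also bounds the divergence between the two mixtures. Pinsker's inequality completes the proof. \qed

\subsection{Proofs of the lower bounds}

\noindent\textbf{Proof of Theorem \ref{thm:main}(a):} Let $\theta^\circ=(\Delta/2)I(x_1>1/2)$ and $\kappa_n=\Delta/\rho_n(t)\to0$. If $s\geq d/4$, compare $P(0,0,0)$ with $P(0,0,\theta^\circ)$. Both belong to the model, and their divergence is $O(\kappa_n^2)$ by \eqref{eq:KL}. Assume from now on that $s<d/4$.

\emph{Choice of scales.} Let $0<\gamma\leq1$ be a constant to be fixed below, and put $\ell=(\Delta/\gamma^2)^{1/(2s)}$. For large $n$ we have $\ell^{2s}\leq\rho_n(t)$. Let $r_j=2^{-j}\ell$, and let $J$ be the smallest $j\geq0$ with $r_j\leq\bar t$. For $0\leq j\leq J$, set
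\[
m_j=1+\min(j,J-j),\qquad\ell_j=2^j\ell\,m_j^{4/s},\qquad\alpha_j=\gamma m_j^{-2}\ell_j^s.
\]
Then $\beta_j=\gamma m_j^{-2}r_j^s\leq\alpha_j$, and $\sum_jm_j^{-2}\leq4$.

Since $\ell^{2s}\leq\ravg$, we have $\ell_0=\ell\leq n^{-2/(4s+d)}\leq n^{-1/d}$. If $J\geq1$, then $r_J>\bar t/2$. By \eqref{eq:balance}, $\ell^2\leq\bar h\bar t$, so $\ell_J=\ell^2/r_J\leq2\bar h$. Consequently, for $1\leq j\leq J$,
\begin{equation}\label{eq:scales}
\ell_j\leq2\bar h\,2^{-(J-j)}(1+J-j)^{4/s}\lesssim n^{-1/d},\qquad r_j\leq2^{J-j}\,\bar t.
\end{equation}
In particular, $\sum_j\alpha_j\to0$.

Take an infinitely differentiable nondecreasing function $\chi$ that equals zero on $(-\infty,1/2]$ and one on $[1,\infty)$. Write $\chi_j=\chi\{(x_1-1/2)/r_j\}$, and define
\[
\theta_0=\tfrac\Delta2\chi_0,\qquad\theta_j=\tfrac\Delta2(\chi_j-\chi_{j-1})\quad(1\leq j\leq J).
\]
These functions are nonnegative and sum to $\theta=(\Delta/2)\chi_J$. They satisfy $\|\theta_j\|_s\lesssim\Delta r_j^{-s}$, and $|\{\theta_j\neq0\}|\leq2r_j$ for $j\geq1$. All conditions of Lemma \ref{lem:swap} hold.

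\emph{The null distributions belong to the model.} Since $\|\lambda_\iota\|_s\lesssim\ell_j^{-s}$, the H\"older norms of $\xi$ and of every $\xi_{-\iota}$ are $O(\sum_j\alpha_j\ell_j^{-s})=O(\gamma)$. The expression in braces in \eqref{eq:mu} has supremum norm $O(1/\alpha_j)$ and H\"older norm $O(\ell_j^{-s}/\alpha_j)$. By \eqref{eq:product},
\[
\|\mu_\iota\|_s\lesssim\beta_j(r_j^{-s}+\ell_j^{-s})\lesssim\gamma m_j^{-2}.
\]
Thus $\|\mu\|_s\lesssim\gamma$, with a constant that does not depend on $\gamma$. Fix $\gamma$ so that $\|\xi\|_s\leq1$ and $\|\mu\|_s\leq1$. For every choice of signs, $P(\xi,\mu,0)$ then belongs to $\mathcal P(\Delta,t)$ and has no cutpoints.

\emph{The mixtures are close.} The term $j=0$ in Lemma \ref{lem:swap} is at most
\[
n\Delta\ell^{d/2}\leq\kappa_n\,n\,\ravg\,n^{-d/(4s+d)}=\kappa_n.
\]
By \eqref{eq:scales} and \eqref{eq:balance}, the other terms sum to at most a constant times
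\[
n\Delta(\bar t\,\bar h^d)^{1/2}\sum_{i\geq0}2^{-(d-1)i/2}(1+i)^{2d/s}\lesssim\frac{\Delta}{\redge(t)}\leq\kappa_n.
\]
The series converges because $d\geq2$. Hence the total variation distance in Lemma \ref{lem:swap} is $O(\kappa_n)$.

\emph{The alternative distributions.} If $t\geq t^*$, then $r_J\leq t$. Each $P(\xi,0,\theta)$ then belongs to the model with $\tau^\circ=2\theta^\circ$, since $Q=\pm\theta$ is within $\Delta$ of zero. If $t<t^*$, use $P(\xi,0,\theta^\circ)$ instead. The functions $\theta$ and $\theta^\circ$ differ on a set of volume at most $t^*$. By \eqref{eq:KL} and convexity, this replacement changes the mixture by $O\{\Delta(nt^*)^{1/2}\}=O(\kappa_n)$ in total variation.

In either case, a mixture of null distributions and a mixture of alternatives are within $o(1)$ in total variation. The sum of the worst-case errors of any test is at least one minus this distance. \qed

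\medskip
\noindent\textbf{Proof of the lower bound in Theorem \ref{thm:main}(c):} Let $0<e_n=o(\max\{t,1/(n\Delta^2)\})$. A procedure cannot place a cutpoint within $e_n$ of both $1/2$ and $1/2+3e_n$. If $3e_n\leq t$, the single distribution $P(0,0,\theta^\circ)$ satisfies A.3 and A.4 with either cutpoint. Along any subsequence on which $3e_n>t$, we have $n\Delta^2e_n\to0$. By \eqref{eq:KL}, the distributions with $\xi=\mu=0$ and exact steps at these two cutpoints then have divergence $o(1)$. All these distributions are randomized trials without dropout. The worst-case probability of success is therefore at most $1/2+o(1)$. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:avg}:} For (a), let $\Delta'=c'\ravg$ for a small constant $c'\leq\gamma^2$. If $s\geq d/4$, apply \eqref{eq:KL} to $P(0,0,0)$ and $P(0,0,\Delta'/2)$. If $s<d/4$, apply Lemma \ref{lem:swap} with $\Delta'$ in place of $\Delta$ and
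\[
J=0,\qquad\theta_0=\Delta'/2,\qquad\ell_0=(\Delta'/\gamma^2)^{1/(2s)},\qquad\alpha_0=\gamma\ell_0^s.
\]
The calculations above show that all nuisance functions have H\"older norm at most $B$ and that the mixtures are within $O(c')$ in total variation. In both cases the effects are the constants $0$ and $\Delta'$, so the distributions belong to every $\mathcal P(\Delta,t)$. Choose $c'$ so that the distance is at most $1/2$. Then every estimator has error at least $\Delta'/2$ with probability at least $1/4$ under one of these distributions.

For (b), the case $s\geq d/4$ is Theorem \ref{thm:main}(a). Otherwise use the same single scale with $\Delta'=\Delta$ and $\theta_0=\theta^\circ$. The function $\mu$ is then smooth on each side of $x_1=1/2$, and Lemma \ref{lem:swap} bounds the total variation distance by $O(\Delta/\ravg)=o(1)$. \qed

\end{document}
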